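# Negation and Nondeterminism without Auxiliary Letters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Length-bounded elementary formal systems define the same languages with and without stratified negation, provided that they may use letters which occur in no document. We study what happens when the alphabet is fixed. The machines behind this question are the linear bounded automata whose tape alphabet is their input alphabet. We prove unconditionally that both of Kuroda's LBA problems have a negative answer for these machines: nondeterminism is strictly stronger than determinism, and the nondeterministic class is not closed under complement. It is not even closed under intersection.

Consequently, a single negation increases the power of the corresponding elementary formal systems. The same holds for arbitrary length-bounded systems, unless exponential space collapses to the exponential hierarchy with polynomial advice. We also solve a problem of Hemaspaandra, Mukherji, and Tantau by recognizing the copy language without auxiliary letters.

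## 1 Motivation

Anyone who learns wrappers has to choose a language for the hypotheses. Grieser, Jantke, Lange, and Thomas [8] proposed advanced elementary formal systems (AEFSs), which add stratified negation to elementary formal systems (EFSs). Negation is convenient, but they showed that it can destroy learnability from positive data. It therefore matters whether negation is needed.

For length-bounded systems the answer appears to be no. With or without negation, they define the context-sensitive languages (cf. [3, 8]). This rests on the theorem of Immerman [11] and Szelepcsényi [20], whose construction stores several configurations side by side and enlarges the alphabet to do so. A learner, however, normally writes its hypotheses over the alphabet of the documents. We ask whether negation can still be eliminated when that alphabet is all there is.

This leads back to Kuroda's [14] two questions about linear bounded automata (LBAs). Can they be made deterministic, and can they be complemented? We answer both for LBAs without auxiliary letters.

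## 2 Introduction

Suppose that a document consists of $r$ fields of equal width and is valid if every field belongs to a language $K$. One field is easy to check, since the others can be overwritten and used as work space. But the rule $valid(x) \leftarrow ok_1(x), \ldots, ok_r(x)$ copies the document, so it is not length-bounded. Figure 1 avoids the copying by one negation. Here $bad_i$ holds whenever $ok_i$ does not, and it is defined without negation.

```
bad(X) ← bad_1(X).    ...    bad(X) ← bad_r(X).
valid(X) ← not bad(X).
```

Figure 1.

We construct a language $K$ for which this negation is indispensable. A constant fraction of the documents of each length divisible by $r$ is valid. Yet an LBA without auxiliary letters that accepts only valid documents accepts a vanishing fraction of them (Theorem 3). The separations follow from this (Theorem 4). Theorem 6 extends the need for negation to all length-bounded systems, and it is our only conditional result.

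LBAs without auxiliary letters were studied by Hemaspaandra, Mukherji, and Tantau [9] under the name *overhead-free machines*. They showed that the nondeterministic ones accept all context-free languages. From work of Feldman and Owings [7] and Seiferas [18], they deduced that overhead-free machines are weaker than ordinary LBAs. Those separations compare different amounts of space. Ours compare modes of acceptance in exactly the same space, and we know of no earlier separation of this kind for the model.

Our starting point is that a machine with few configurations per input cannot keep many long runs apart. Buhrman et al. [5] used this observation to bound the average running time of catalytic computations. Cook et al. [6] used it to invert permutations that are computed in place. In both settings, runs on different initial tapes are forbidden to merge. An acceptor may merge them, and it may guess how to do so. We choose $K$ so that almost all large merges mix valid and invalid documents. The main difficulty is to make this choice in space proportional to one field, against machines that work on all $r$ fields.

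## 3 Elementary Formal Systems over a Fixed Alphabet

Throughout, $\Sigma$ is an alphabet of $\sigma \ge 2$ letters, including $0$ and $1$. Languages are subsets of $\Sigma^+$, and complements are taken in $\Sigma^+$. Logarithms are binary.

### 3.1 Systems and Machines

A *pattern* is a nonempty string of letters and variables. An *atom* is a predicate of positive arity applied to patterns, and its length is the total length of these patterns. An *EFS* is a finite set of rules $A \leftarrow B_1, \ldots, B_k$ between atoms, where $k \ge 0$. Variables range over nonempty words. A unary predicate $p$ defines the set of words $w$ for which $p(w)$ is derivable.

An *AEFS* may also contain rules $p(x_1,\ldots,x_k) \leftarrow not\ q(x_1,\ldots,x_k)$. Such a rule defines a new predicate $p$ as the complement of a predicate $q$ whose definition is already complete (cf. [8]). A system is *length-bounded* if, in every instance of every rule, the head is at least as long as all body atoms together. We write $lb\text{-}\mathcal{E}$ and $lb\text{-}\mathcal{AE}$ for the length-bounded EFSs and AEFSs.

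**Theorem 1 ([3, 8])** *If the alphabet of the system may be enlarged, then $lb\text{-}\mathcal{E}$ and $lb\text{-}\mathcal{AE}$ both define exactly the context-sensitive languages.*

For a collection $\mathcal{C}$ of systems, let $\mathcal{L}_\Sigma(\mathcal{C})$ be the class of languages defined by those members of $\mathcal{C}$ whose alphabet is $\Sigma$ itself.

**Definition 1 ([9])** *An overhead-free machine is a Turing machine with one tape and one head which stays on the cells of its input and writes only letters of $\Sigma$. It senses whether its head is on the first or the last cell. By $\mathrm{DOF}$ and $\mathrm{NOF}$ we denote the classes of languages accepted by deterministic and nondeterministic machines of this kind.*

Sensing the ends is equivalent to the unwritable endmarkers of [9]. A machine need not halt on inputs that it does not accept. The following systems are the direct transcription of these machines.

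**Definition 2** *A rule is local if it has the form*

$$p(\xi\alpha, \beta\eta) \leftarrow \qquad\text{or}\qquad p(\xi\alpha, \beta\eta) \leftarrow q(\xi\alpha', \beta'\eta),$$

*where $\alpha,\alpha' \in \Sigma^*$, $\beta,\beta' \in \Sigma^+$, $|\alpha\beta| = |\alpha'\beta'|$, $\xi$ is the variable $x$ or empty, and $\eta$ is the variable $y$ or empty. An empty first argument is dropped, leaving a unary atom. A system is local if all its rules without negation are local. The local EFSs and AEFSs form the collections $loc\text{-}\mathcal{E}$ and $loc\text{-}\mathcal{AE}$.*

Clearly, local systems are length-bounded.

**Lemma 1** $\mathcal{L}_\Sigma(loc\text{-}\mathcal{E}) = \mathrm{NOF}$.

*Proof.* Read $p(u,v)$ as the configuration with state $p$, tape $uv$, and the head on the first letter of $v$. Applied from head to body, a local rule inspects and changes a bounded neighbourhood of the tape head, which a machine can do. Conversely, give each state of a machine a unary and a binary predicate. Each transition is then expressed by finitely many local rules, and each accepting state by finitely many local facts. □

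### 3.2 Expressiveness

The obvious candidate for a language that needs negation is $\{ww \mid w \in \Sigma^+\}$. Its complement is context-free and hence in NOF, while finding an overhead-free algorithm for the language itself is posed as an unsolved task in [9]. This candidate fails.

**Theorem 2** *The language $\{ww \mid w \in \Sigma^+\}$ is accepted by a deterministic overhead-free machine in polynomial time.*

*Proof.* Let $x = ww = x_0 \cdots x_{n-1}$, with indices modulo $n$. Write $x = zy$ with $1 \le |z| = t \le n/2$. We claim that $z$ has a description of $O(\log t)$ bits from which any of its letters can be computed by reading $y$, using $O(\log t)$ bits of memory.

Call $x_p \cdots x_{p+t-1}$ the *window at $p$*. Since $x$ is a square, every word occurs as a window an even number of times. The windows that do not lie inside $y$ are those with $-t < p < t$.

Suppose first that $z$ is also the window at some $p$ with $0 < |p| < t$. Then $x_j = x_{j+p}$ for $0 \le j < t$. Adding $p$ repeatedly leads from $j$ to one of the first $t$ or last $t$ positions of $y$. So $p$ describes $z$.

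Otherwise, read windows as numbers in base $\sigma$ and use fingerprints as in [12]. The differences between $z$ and the other $2t-2$ windows with $|p|<t$ are nonzero and have $O(t^2)$ prime divisors altogether. Choose a prime $q = O(t^3)$ that divides none of them, and let $\rho = z \bmod q$. For each position $j$ and letter $a$, the number of windows with residue $\rho$ and with $a$ in position $j$ is even. Hence $x_j = a$ iff the number of such windows *inside $y$* is odd. This parity can be computed by scanning $t$ letters forth and back from each position of $y$. So $(q,\rho)$ describes $z$, and the claim is proved.

The machine checks that its input $x$ has even length. It then maintains a factorization $x = zy$ in which $z$ has been erased and is represented by $t=|z|$ and a description. As in [9], the $t$ vacated cells are kept together and dragged along with the head. Written in a fixed-length code with flagged ends, they provide a work tape of $\Omega(t)$ bits. While $t$ is below a suitable constant, the finite control is used instead.

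As long as $|y| > t$, let $y = ay'$. The machine tries all descriptions of the two kinds for length $t+1$ and the word $y'$, and compares the word described with $za$, letter by letter. If none fits, it rejects. Otherwise it stores one that fits and erases $a$. When $|y| = t$, it accepts iff $z = y$.

Every description is verified before it is stored, so only squares are accepted. By the claim, all squares are accepted. The running time is clearly polynomial. □

We therefore turn to the languages of Figure 1.

**Definition 3** *For a language $K$ and $1 \le i \le r$, let $K^{r,i}$ be the set of all words $u_1 \cdots u_r$ with $|u_1| = \cdots = |u_r|$ and $u_i \in K$. Let $K^{\otimes r} = K^{r,1} \cap \cdots \cap K^{r,r}$. We call $u_1,\ldots,u_r$ the blocks of the word.*

**Lemma 2** *Let $K$ be decidable in deterministic linear space. For all sufficiently large $r$, the languages $K^{r,i}$ and their complements belong to $\mathrm{DOF}$. Hence the complement of $K^{\otimes r}$ belongs to $\mathrm{NOF}$, and $K^{\otimes r}$ is defined by a local AEFS over $\Sigma$ with one negation.*

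*Proof.* The machine checks that the input has length $r\ell$ for some $\ell$. It keeps its tape in the form $vZ$, where $v$ is initially the input and $Z$ is an initially empty list of *registers* of $r-1$ letters each. One letter of a register tells whether it is the leftmost one, so a nonempty $Z$ can be parsed from the right end. The other letters hold one of $\sigma^{r-2}$ symbols.

In each round, the machine deletes the first $i-1$ and the last $r-i$ letters of $v$, shifts the rest to the left, and creates a register in the vacated cells. After $j < \ell$ rounds we have $|v| > j$. After $\ell$ rounds we have $v = u_i$.

After each round, the machine moves the letters of $v$ into the registers, one per register, starting from the right. The resulting gap is filled with a word from $10^*$, and the finite control records whether the gap is empty. If letters are left over, the moves are undone and the next round begins. Otherwise the registers hold $u_i$. For large $r$ they can serve as the tape of a halting deterministic LBA for $K$.

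The last assertion follows from Lemma 1, since NOF is closed under union. □

## 4 The Need for Negation

### 4.1 Keys and Merging Runs

At each length, $K$ will be the graph of a hash function selected by a short key. We use the almost independent bits of [15] with the powering construction of [2]. Call $(\ell,t)$ *admissible* if $1 \le t \le \ell$ and $\sigma\ell t \le 2^t$.

**Lemma 3** *For admissible $(\ell,t)$ there are sets $K_h \subseteq \Sigma^\ell$, indexed by keys $h \in \{0,1\}^{6t}$, with the following properties.*

1. *$|K_h| = \sigma^{\ell-1}$.*
2. *If $Y \subseteq \Sigma^{r\ell}$ has at least $d$ elements and $1 \le d \le t^r$, then a uniformly random key satisfies $Y \subseteq K_h^{\otimes r}$ with probability at most $\varphi(d) = 2^{1-d^{1/r}}$.*
3. *Given $h$ and $u$, one can decide $u \in K_h$ in space $O(\ell)$. One can also decide it in polynomial time with an oracle from the polynomial hierarchy $\mathrm{PH}$.*

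*Proof.* Encode $v \in \Sigma^{\ell-1}$ injectively as an element of $\mathbb{F}_{2^{\sigma\ell}}$. Concatenate the bit vectors of $1, v, \ldots, v^{t-1}$, and read the result as a polynomial $P_v$ over $\mathbb{F}_2$ of degree less than $\sigma\ell t$. By the Vandermonde determinant, the polynomials of up to $t$ distinct words are linearly independent over $\mathbb{F}_2$. Read $h$ as a pair $(a,b)$ of elements of $\mathbb{F}_{2^{3t}}$. Let $g_h(v) \in \{0,1\}$ be the inner product modulo $2$ of the bit vectors of $b$ and $P_v(a)$. Put

$$K_h = \{\, g_h(v)\,v \mid v \in \Sigma^{\ell-1} \,\}.$$

This gives (1).

For (2), some block takes at least $j = \lceil d^{1/r} \rceil \le t$ different values on $Y$. Fix $j$ of them. If two differ only in their first letter, they never lie in $K_h$ together. Otherwise they yield $j$ independent polynomials $P_v$, and each nonempty sum of these has fewer than $\sigma\ell t$ roots. So the values $P_v(a)$ are linearly independent, except with probability at most $2^t \sigma\ell t / 2^{3t} \le 2^{-t}$. If they are independent, the $j$ bits $g_h(v)$ are independent and uniform over the choice of $b$. The probability in question is thus at most $2^{-j} + 2^{-t} \le \varphi(d)$.

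For (3), represent each field by the lexicographically first irreducible polynomial of the required degree, found by exhaustive search or with the oracle. Evaluate $P_v(a)$ by producing one power of $v$ at a time. □

The next lemma expresses that long runs must merge, and that they can only merge gradually.

**Lemma 4** *Let $V$ be finite, let $X \subseteq V$, and let $s : V \to V$ be a map under which every element has at most $\Delta$ preimages. For $x \in X$, let $I(x)$ be a repetition-free initial segment of $x, s(x), s^2(x), \ldots$ Call $w(c) = |\{x \in X \mid c \in I(x)\}|$ the load of $c$. Let $k$, $m$, and $D$ be positive integers.*

1. *For $B \subseteq V$, at most $m|B|/k$ of the segments contain $k$ or more elements of $B$ of load less than $m$.*
2. *At most $\Delta D \cdot |\{c \mid w(c) \ge D\}|$ of the segments contain an element of load at least $D$.*

*Proof.* For (1), count the pairs $(x,c)$ with $c \in I(x) \cap B$ and $w(c) < m$. For (2), charge $x$ to the first element $c$ of $I(x)$ with $w(c) \ge D$. Either $x = c$, or $I(x)$ contains a preimage of $c$ of load less than $D$. So $c$ is charged at most $1 + \Delta(D-1) \le \Delta D$ times. □

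### 4.2 Local Systems

A deterministic machine may reject by looping, and it has no room for a clock. We therefore use a more general mode of acceptance.

**Definition 4** *For a nondeterministic overhead-free machine $M$, let $R(M)$ be the set of inputs on which $M$ has a run that visits accepting states infinitely often.*

Every language in NOF has the form $R(M)$: let the machine idle forever once it accepts. So does the complement of every language in DOF: let the machine halt when it accepts, let it idle wherever it would halt without accepting, and then declare all states accepting.

In this subsection, $t = \lceil \log \ell \rceil^2$. Thus $(\ell,t)$ is admissible for all large $\ell$.

**Lemma 5** *There are an algorithm TEST and a constant $C$, depending only on $\Sigma$, with the following property. TEST receives a machine $M$, an integer $r \ge 2$, a rational $\varepsilon \in (0,1]$, a length $\ell$, and a key $h$, and it passes or fails $h$. For fixed $M$, $r$, and $\varepsilon$, for all sufficiently large $\ell$, and for $n = r\ell$:*

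1. *At most an $\varepsilon$-fraction of the keys fail.*
2. *If $h$ passes and $R(M) \cap \Sigma^n \subseteq K_h^{\otimes r}$, then $|R(M) \cap \Sigma^n| \le \varepsilon\sigma^n$.*
3. *TEST uses at most $C\ell$ bits of space.*

It is essential that $C$ does not depend on $r$. For large $r$, TEST cannot store even one configuration of $M$.

*Proof.* Let $Q$ be the state set of $M$. On tapes of length $n$ there are $n|Q|\sigma^n$ configurations, and each has at most $\Delta = 3\sigma|Q|$ predecessors. We identify inputs with their initial configurations.

Divide the tape into $r$ blocks of length $\ell$. A *border configuration* has its head on the first or last cell of a block. There are at most $A\sigma^n$ of these, where $A = 2r|Q|$. Compute an integer $m \ge 1$ such that $A\,d\,\varphi(d) \le \varepsilon^2/4$ for all $d \ge m$. Put

$$\kappa = \lceil 4Am/\varepsilon \rceil, \qquad D = t^r, \qquad T = \lceil \ell^{4/3} \rceil .$$

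Note that $m$ and $\kappa$ do not depend on $\ell$.

A *crossing* is a step that takes the head into another block. A finite run is *brief* if it has at most $\kappa$ crossings and, for each block, at most $T$ steps that start in this block. For a configuration $c$, let $cone(c)$ be the set of inputs that have a brief run to $c$.

We add a symbol $\infty$. Its cone consists of the inputs that have a brief run to some configuration $c$ with an accepting state such that there is also a nonempty brief run from $c$ to $c$.

Let $d(c) = \min(D, |cone(c)|)$, and define weights by

$$\omega(c) = \begin{cases} \sigma^n & \text{if } c = \infty \text{ and } d(c) = D,\\ \Delta D & \text{if } c \ne \infty \text{ and } d(c) = D,\\ d(c) & \text{if } c \text{ is a border configuration and } m \le d(c) < D,\\ 0 & \text{otherwise.} \end{cases}$$

Neither cones nor weights depend on $h$. Call $c$ *pure* if $cone(c) \subseteq K_h^{\otimes r}$.

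> **TEST:** Let $S(h)$ be the sum of $\omega(c)$ over all pure $c$, including $\infty$ if it is pure. Pass $h$ iff $S(h) < \varepsilon\sigma^n/2$.

*Assertion (1).* By Lemma 3 and the choice of $m$, the expectation of $S(h)$ is at most

$$\Big( \varepsilon^2/4 + (\Delta D\, n|Q| + 1)\, 2^{1-t} \Big)\,\sigma^n .$$

For large $\ell$ this is at most $\varepsilon^2\sigma^n/2$. Markov's inequality gives (1).

*Assertion (2).* Assume that $h$ passes and that $X = R(M) \cap \Sigma^n$ is contained in $K_h^{\otimes r}$. Let $V$ be the set of configurations from which some run visits accepting states infinitely often. The cones of $\infty$ and of all members of $V$ lie in $X$. Hence $\infty$ and all members of $V$ are pure.

For $c \in V$, choose a successor $s(c) \in V$ whose distance to the set of members of $V$ with an accepting state is least. Every orbit of $s$ then visits accepting states infinitely often. For $x \in X$, obtain $I(x)$ by listing the orbit of $x$ until one of the following happens:

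(i) $T$ configurations have been listed;

(ii) $\kappa$ border configurations have been listed;

(iii) the next configuration would be a repetition.

Every crossing starts in a border configuration. So all initial segments of $I(x)$ are brief, and the loads satisfy $w(c) \le |cone(c)|$. We count the elements of $X$ in three groups.

First, suppose that (iii) applies to $x$. The cycle of its orbit contains a configuration with an accepting state. The path to this configuration and the cycle through it are both brief, so $x \in cone(\infty)$. Since $\infty$ is pure and $h$ passes, this cone has fewer than $D$ elements.

Second, suppose that $I(x)$ contains a configuration of load at least $D$, or a border configuration with $m \le w(c) < D$. A configuration of the first kind has weight $\Delta D$. One of the second kind has weight at least $w(c)$. By Lemma 4(2), there are at most $S(h) < \varepsilon\sigma^n/2$ such $x$.

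For every remaining $x$, the segment $I(x)$ contains $T$ configurations of load less than $D$, or $\kappa$ border configurations of load less than $m$. Lemma 4(1) bounds both possibilities. Altogether,

$$|X| \le D + \frac{\varepsilon}{2}\,\sigma^n + \frac{D\,n|Q|}{T}\,\sigma^n + \frac{mA}{\kappa}\,\sigma^n .$$

Here $mA/\kappa \le \varepsilon/4$, $D$ is polylogarithmic in $\ell$, and $n/T = O(\ell^{-1/3})$. This proves (2).

*Assertion (3).* We decompose runs by crossing sequences (cf. [10]). The *transcript* of a run names the block in which it starts and lists, for each crossing, the block and the state entered. The number of transcripts with at most $\kappa$ crossings is independent of $\ell$.

The $i$-th *part* $c_i$ of a configuration $c$ is the content of block $i$, together with the state and head position if the head is in this block. For parts $\gamma$ and $\gamma'$ of block $i$ and a transcript $\theta$, write $\gamma \Rightarrow_{i,\theta} \gamma'$ if both of the following hold:

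- The part $\gamma$ carries the head iff $\theta$ starts in block $i$, and $\gamma'$ carries it iff $\theta$ ends there.
- The visits to block $i$ prescribed by $\theta$ can be performed one after the other, in at most $T$ steps altogether, so that $\gamma$ is transformed into $\gamma'$.

A block does not change while the head is elsewhere. Hence, for $\theta$ with at most $\kappa$ crossings,

$$\text{there is a brief run from } c \text{ to } c' \text{ with transcript } \theta \iff c_i \Rightarrow_{i,\theta} c'_i \text{ for all } i. \tag{$*$}$$

Given $\gamma$ and $\gamma'$, this relation is decidable in $o(\ell)$ further space by Paterson's method [16]. Let $\lambda = \lceil \ell^{2/3} \rceil$, and cut the block at every $\lambda$-th position. For any witnessing sequence of visits, one of the $\lambda$ possible offsets gives cuts that are crossed at most $T/\lambda$ times in total. Try all offsets and all ways of inserting at most that many crossings into $\theta$, each specified by a direction and a state. The pieces between the cuts can then be checked separately. For each piece, Savitch's recursion [17] finds the least number of steps needed, up to $T$, in space $O(\lambda \log T)$. It remains to check that these numbers sum to at most $T$. The space used is $O(\ell^{2/3}\log \ell)$.

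Next, fix a part $\gamma$ of block $i$. Regard each $u \in \Sigma^\ell$ as the $i$-th part of an initial configuration. The *profile* of $u$ is the set of transcripts $\theta$ with at most $\kappa$ crossings such that $u \Rightarrow_{i,\theta} \gamma$. The *type* of $\gamma$ records:

- whether $\gamma$ carries the head, and whether the head is on the first or last cell of the block;
- for every profile, the number of words with this profile inside $K_h$ and the number outside $K_h$, both truncated at $D$.

A type has $O(\log D)$ bits.

By $(*)$, an input $u_1 \cdots u_r$ lies in $cone(c)$ iff the profiles of the $u_i$ with respect to the $c_i$ have a common element. Hence $|cone(c)|$ and $|cone(c) \setminus K_h^{\otimes r}|$ are sums of products of the untruncated numbers. Truncating the factors at $D$ does not change the minimum of such a sum and $D$. So the types of $c_1,\ldots,c_r$ determine $\omega(c)$ and determine whether $c$ is pure.

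Let $\nu_i(\tau)$ be the number of parts of block $i$ that have type $\tau$. The configurations contribute

$$\sum \omega(\tau_1,\ldots,\tau_r)\,\nu_1(\tau_1)\cdots\nu_r(\tau_r)$$

to $S(h)$, where the sum ranges over the pure tuples of types of which exactly one carries the head. Each $\nu_i(\tau)$ is computed by two nested loops, over $\gamma$ and over $u$. This takes $O(\ell)$ bits with a constant depending only on $\Sigma$, plus $o(\ell)$ bits.

The sum has polylogarithmically many terms, each a product of $r+1$ integers. It can be compared with a threshold in space logarithmic in the total length of these integers, if their bits are recomputed whenever they are needed. That adds $O(\log \ell)$ bits.

Finally, $\infty$ is treated in the same way, with pairs of transcripts. For block $i$, put $(\theta,\theta')$ into the profile of $u$ if there is a part $\gamma$ with $u \Rightarrow_{i,\theta} \gamma$ and $\gamma \Rightarrow_{i,\theta'} \gamma$. If $\gamma$ carries the head, require in addition that its state is accepting and that the second transformation takes at least one step. By $(*)$, an input lies in $cone(\infty)$ iff the profiles of its blocks have a common element. So the truncated numbers determine $\omega(\infty)$ and the purity of $\infty$, and they are again computed by two nested loops.

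All constants that depend on $M$, $r$, or $\varepsilon$ occur in terms of order $o(\ell)$. This proves (3). □

Now we can choose $K$ against all machines at once.

**Theorem 3** *There is a language $K$, decidable in deterministic linear space and containing exactly $\sigma^{\ell-1}$ words of each length $\ell \ge 1$, with the following property. For every $r \ge 2$ and every overhead-free machine $M$ with $R(M) \subseteq K^{\otimes r}$,*

$$\lim_{\ell\to\infty} \frac{|R(M) \cap \Sigma^{r\ell}|}{\sigma^{r\ell}} = 0 .$$

*Proof.* Let $(M_j,r_j)_{j \ge 1}$ be an effective enumeration in which every pair occurs infinitely often. The *$j$-th test* generates $(M_j,r_j)$ and runs TEST on it with $\varepsilon_j = 2^{-j-1}$. For the finitely many $\ell$ for which $(\ell,t)$ is not admissible, let $K \cap \Sigma^\ell = 0\Sigma^{\ell-1}$. For the other lengths, $K$ is decided as follows.

> On input $u$ of length $\ell$, compute for each key $h$ its *rank*. This is the largest $j \le \ell$ such that each of the first $j$ tests stays within $(C+1)\ell$ bits and passes $h$. Let $h(\ell)$ be the first key of maximal rank. Accept iff $u \in K_{h(\ell)}$.

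This takes linear space. Fix $j$. For large $\ell$, the first $j$ tests stay within the space bound. Together they fail at most half of the keys, so some key has rank at least $j$. Hence $h(\ell)$ passes the $j$-th test. If $R(M_j) \subseteq K^{\otimes r_j}$, Lemma 5(2) now bounds the limit superior for $(M_j,r_j)$ by $\varepsilon_j$. Since every pair occurs with arbitrarily large $j$, the theorem follows. □

Our main result is a direct consequence.

**Theorem 4** *Over every alphabet $\Sigma$ with at least two letters:*

1. *$\mathrm{NOF}$ is closed under neither complement nor intersection.*
2. *$\mathrm{DOF} \ne \mathrm{NOF}$, and $\mathrm{DOF}$ is closed under neither union nor intersection.*
3. *$\mathcal{L}_\Sigma(loc\text{-}\mathcal{E}) \subsetneq \mathcal{L}_\Sigma(loc\text{-}\mathcal{AE})$, and one negation suffices for the separation.*

*Proof.* Take $K$ from Theorem 3, then take $r$ from Lemma 2, and let $L = K^{\otimes r}$. This language contains a fraction $\sigma^{-r}$ of the words of each length $r\ell$. By Theorem 3, it is not of the form $R(M)$. Hence $L \notin \mathrm{NOF}$, and the complement of $L$ is not in DOF.

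On the other hand, $L$ is an intersection of $r$ languages in DOF. Its complement is a union of $r$ languages in DOF and belongs to NOF. This gives (1) and (2). Assertion (3) follows from Lemmas 1 and 2. □

Two letters are necessary, since over one letter both classes consist of the regular languages.

For learning, Theorem 3 says more than that $L$ has no local description without negation. Every negation-free local hypothesis over $\Sigma$ either accepts an invalid document, or its recall on documents of length $r\ell$ tends to $0$.

### 4.3 Arbitrary Length-Bounded Systems

Predicates of higher arity can hold several positions at once, and rules with several body atoms can split a document. Crossing sequences no longer apply, but the additional memory remains small.

**Lemma 6** *Every language in $\mathcal{L}_\Sigma(lb\text{-}\mathcal{E})$ is accepted by a nondeterministic overhead-free machine equipped with an additional work tape of $O(\log^2 n)$ bits.*

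*Proof.* The machine keeps a stack of ground atoms that remain to be derived. Their arguments are concatenated on the main tape. Their predicates and argument lengths are stored on the work tape. In each step, it guesses a rule and the lengths of the values of its variables, and checks the top atom against the head. It then replaces this atom by the body. It accepts when the stack is empty.

In a length-bounded rule, no variable occurs more often in the body than in the head, as one sees by substituting a long word for it. The replacement therefore amounts to permuting a bounded number of factors, overwriting a bounded number of letters, and discarding the rest. This can be done in place with counters of $O(\log n)$ bits.

Push the body atoms so that a longest one is treated last. An atom whose siblings are still waiting is then at most half as long as its parent. So the stack holds $O(\log n)$ atoms, each described by $O(\log n)$ bits. □

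Let EXPH be the exponential hierarchy, that is, the class of languages decidable in time $2^{n^{O(1)}}$ with an oracle from PH. The inclusion $\mathrm{EXPSPACE} \subseteq \mathrm{EXPH}/\mathrm{poly}$ is an exponential analogue, with short advice, of the collapse of PSPACE to PH.

We need two known results. First, for a predicate in PH, the number of witnesses of a given polynomial length can be estimated within a factor of $2$ in deterministic polynomial time with an oracle from PH (Stockmeyer [19]). Second, we use the following generator.

**Theorem 5 ([4, 13], cf. [1])** *Let $f$ be a language over $\{0,1\}$. There are maps $G_N : \{0,1\}^k \to \{0,1\}^N$, where $k = \lceil N^{1/4} \rceil$, which are computable in space polynomial in $N$ with queries to $f$ of length at most $k$, and which have the following property. If a set $U$ satisfies*

$$\Pr_{y \in \{0,1\}^k}[G_N(y) \in U] - \Pr_{z \in \{0,1\}^N}[z \in U] \ge 1/2$$

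*for all large $N$, then $f$ has circuits of polynomial size with oracle gates for $U$.*

**Theorem 6** *Unless $\mathrm{EXPSPACE} \subseteq \mathrm{EXPH}/\mathrm{poly}$, some local AEFS over $\Sigma$ with one negation defines a language outside $\mathcal{L}_\Sigma(lb\text{-}\mathcal{E})$. Under the same assumption, $\mathcal{L}_\Sigma(lb\text{-}\mathcal{E})$ is closed under neither complement nor intersection.*

*Proof.* Let $f$ be EXPSPACE-complete under polynomial-time reductions and decidable in space $2^k$ on inputs of length $k$. Let $G_N$ be as in Theorem 5. For large $N$, say that $\ell$ *belongs to* $N$ if its binary expansion consists of a $1$, a seed $y \in \{0,1\}^k$, and the $k$-bit expansion of $N$. Then $\ell$ determines $N$ and $y$, and $2^{2k} \le \ell < 2^{2k+1}$.

Put $t = \lfloor N/6 \rfloor$, so that $(\ell,t)$ is admissible. Let $h(\ell)$ consist of the first $6t$ bits of $G_N(y)$, and let $K \cap \Sigma^\ell = K_{h(\ell)}$. Let $K$ contain no words of other lengths. Then $K$ is decidable in linear space. Take $r$ from Lemma 2, and let $L = K^{\otimes r}$. By Lemmas 1 and 2, it suffices to derive the collapse from $L \in \mathcal{L}_\Sigma(lb\text{-}\mathcal{E})$.

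So let $M$ be a machine for $L$ as in Lemma 6. We may assume that it clears its tapes and resets its heads before accepting, and then idles. Thus it has one accepting configuration for each input length. Let $\ell$ belong to $N$, and let $n = r\ell$. There are at most $A\sigma^n$ configurations, where $A = 2^{O(k^2)}$. Each has at most a constant number $\Delta$ of predecessors.

Put $D = t^r$ and $T = 4\sigma^r DA$. This time, let $cone(c)$ be the set of inputs that can reach $c$ within $T$ steps. Let $S_\ell(h)$ be the number of configurations whose cone has at least $D$ elements and is contained in $K_h^{\otimes r}$.

Apply Lemma 4 to $X = L \cap \Sigma^n$, which has $\sigma^{n-r}$ elements. Let $V$ consist of the configurations from which $M$ can accept, and let $s$ follow shortest accepting runs. Let $I(x)$ end after $T$ configurations or at the accepting configuration, whichever comes first.

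Consider the segments in which all loads are less than $D$. At most $DA\sigma^n/T = |X|/4$ of them have $T$ elements. Fewer than $D \le |X|/4$ of them contain the accepting configuration. So at least half of all segments contain a configuration of load at least $D$. The cone of such a configuration lies in $X$. Lemma 4(2) yields

$$S_\ell(h(\ell)) \ge Z_\ell, \qquad\text{where } Z_\ell = \frac{\sigma^{n-r}}{2\Delta D}.$$

For a random key, Lemma 3 bounds the expectation of $S_\ell(h)$ by $A\sigma^n 2^{1-t}$. Hence

$$\Pr_h[\,S_\ell(h) \ge Z_\ell/4\,] \le 8\Delta DA\,\sigma^r\, 2^{1-t} = 2^{O(k^2)-t}.$$

Since $t = \Theta(k^4)$, this tends to $0$ even after summation over the $2^k$ lengths that belong to $N$.

A configuration $c$ is counted by $S_\ell(h)$ iff there are $D$ distinct inputs with runs of at most $T$ steps to $c$, and every input with such a run lies in $K_h^{\otimes r}$. After padding to length $2^{O(k^2)}$, this is a predicate in PH. So an estimate $\hat S_\ell(h)$ within a factor of $2$ is computable in time $2^{O(k^2)}$ with an oracle from PH.

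Let $U$ contain a word of length $N$ iff its first $6t$ bits form a key $h$ with $\hat S_\ell(h) \ge Z_\ell/2$ for some $\ell$ belonging to $N$. Then $U \in \mathrm{EXPH}$. For large $N$, the set $U$ contains every value of $G_N$, but only a vanishing fraction of $\{0,1\}^N$. By Theorem 5, $f$ has circuits of polynomial size with oracle $U$. Taking these circuits as advice gives $\mathrm{EXPSPACE} \subseteq \mathrm{EXPH}/\mathrm{poly}$. □

## 5 Conclusions

Without auxiliary letters, LBAs can in general be neither made deterministic nor complemented. Correspondingly, one negation lets a local system define a language that negation-free local systems cannot even approximate from inside. These results leave Theorem 1 intact, and they do not decide the classical question about deterministic LBAs, in which the alphabet may grow.

Three problems remain. First, the separation for arbitrary length-bounded systems is conditional, and it would be good to remove the assumption. Second, our separating language is obtained by diagonalization. Theorem 2 rules out the most obvious natural substitute, and we do not know whether there is one in logarithmic space. Third, we have separated no negation from one negation. It is open whether every further level of negation adds power over a fixed alphabet.
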